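# Invariance Hints and the Rate of Growth

Claude

*Autonomous unpublished manuscript*

## Abstract

A class of Boolean functions $g$ gives rise to a class of hint functions $g(x)\oplus g(x')$, defined on the pairs that an invariant declares equivalent. Earlier work concentrates on how large the VC dimension $\Delta$ of the hint functions can be. We ask how small it can be when the growth function of the class has a given exponent $\rho$.

For every invariant with finitely many cells, and every class with finite $\rho\ge1$, we prove that $\Delta\ge\rho+\frac18\log_2\rho-2$. A random construction shows that the logarithm is the right order. For these invariants, then, the largest exponent compatible with hint dimension $D$ is $D-\Theta(\log D)$, where Sauer's lemma gives $D$. For the same invariants, a class of VC dimension $d$ whose exponent is close enough to $d$ has $\Delta\ge2d$. The best constant in front of the logarithm is not determined.

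# Chapter 1. Introduction

Picture a long row of lamps, of which at most $d$ are lit. If we look at $d$ lamps, any pattern can turn up. If we look at $d+1$, one pattern cannot. Now suppose we may only compare lamps, asking whether two of them are in the same state. Then there are $2d$ comparisons to which every list of answers is possible.

This class of functions is a central example in Fyfe's thesis [9], where a comparison is an example of an invariant, or a *hint*. The class is as large as its VC dimension permits. Fyfe asked whether it therefore shows the greatest possible increase in dimension, and found that it does not.

We turn the question around. Does a large class *have* to gain dimension when we pass to hints? Equivalently, if the hints have VC dimension $D$, how fast can the class grow?

There are two natural guesses. Sauer's lemma allows about $n^D$ patterns on $n$ points. The lamps suggest that the truth is $n^{D/2}$. We will show that, for invariants with finitely many cells, the largest exponent lies between

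$$D-\log_2D-6\qquad\text{and}\qquad D-\tfrac18\log_2D+3 .$$

So both guesses are wrong. Size forces an unbounded gain, but only a logarithmic one.

## 1. Outline

Chapter 2 reviews earlier work and states the results we borrow. Chapter 3 shows that classes of nearly maximal growth do double their dimension, and then constructs large classes that come nowhere near doubling. Chapter 4 contains the main argument, that a logarithmic gain cannot be avoided. We give it first for functions with a bounded number of ones, and then in general.

## 2. Notation

Let $G$ be a class of Boolean functions on $X$, with finite VC dimension $d$ and growth function $m(n)$. Its *exponent*, also known as its VC density, is

$$\rho=\limsup_{n\to\infty}\frac{\log m(n)}{\log n}.$$

The *weight* of a function is the number of points at which it equals 1. A class has *bounded weight* if its weights have a common finite bound.

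An invariant is a partition $X=\bigcup_\beta X_\beta$ into *cells*. It is *coarse* if there are finitely many cells, and *universal* if there is one. A hint is a pair $(x,x')$ from one cell, and $g$ gives it the value $h_g(x,x')=g(x)\oplus g(x')$. A set of functions *shatters* a list of hints if it produces every pattern of values on them. The *hint dimension* $\Delta$ is the length of the longest list shattered by $G$.

When $\rho>0$ we fix a sequence of sets $S\subset X$, of size $N\to\infty$, on which $G$ has $N^{\rho-o(1)}$ patterns. We pass to subsequences freely. We write $U\lesssim V$, or $V\gtrsim U$, for $U\le N^{o(1)}V$. The class and the parameters stay fixed as $N$ grows, and estimates are uniform over the tuples of points involved.

# Chapter 2. The VC Dimension

## 1. Hints

Fyfe [9] showed that $\Delta$ is at most about $4.7d$; see also Abu-Mostafa [1]. Herbster, Rubenstein and Townsend [14] proved $d-1\le\Delta\le4.55d$ for the universal invariant. We will use the following fact, in which hints are viewed as edges of a graph.

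**Theorem 2.1 (Fyfe [9, chapter 4]).** Suppose functions of weight at most $w$ shatter a list of hints. Then the hints form a forest, and if its trees have $r_1,r_2,\dots$ edges, then $\sum_i\lceil r_i/2\rceil\le w$. In particular there are at most $2w$ hints.

Let $m_I(n)$ be the growth function of the hints. With $s$ cells we have $2^{-s}m(n)\le m_I(n)\le m(2n)$, the first inequality coming from a spanning tree within each cell. So for a coarse invariant the hints also have exponent $\rho$, and Sauer's lemma gives $\rho\le\Delta$. We know of no earlier improvement of this bound.

Some restriction on the invariant is needed to improve it. Take infinitely many cells $\{x_\beta,x'_\beta\}$, and all functions of weight at most $d$ that vanish at every $x'_\beta$. Then $\rho=\Delta=d$.

Dvir and Moran [7] asked the corresponding question for the exclusive or of two *functions* at one point. There the exponent is at most half the dimension. We take the exclusive or of one function at two *points*, and the answer is quite different.

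## 2. Counting

**Theorem 2.2 (Sauer [16], Pajor [15]).** A class of functions on a finite set $T$ shatters at least as many subsets of $T$ as it has members. If its VC dimension is at most $r$, it has at most $(|T|+1)^r$ members.

**Theorem 2.3 (Erdős [8]).** For all $d,q$ there is $0<\epsilon<1$ such that, for large $N=|S|$, every subset of $S^d$ of size at least $N^{d-\epsilon}$ contains a product $A_1\times\dots\times A_d$ with all $|A_i|=q$.

**Theorem 2.4 (Product Ramsey theorem [11]).** Given $d$ and a number of colours, let $A_1,\dots,A_d$ be large enough. Colour the tuples $(T_1,\dots,T_d)$ of 3-element subsets $T_i\subset A_i$. Then there are 6-element sets $B_i\subset A_i$ such that all tuples with $T_i\subset B_i$ have the same colour.

# Chapter 3. Doubling

## 1. Classes of Nearly Maximal Growth

Among classes whose exponent equals their VC dimension, the lamps turn out to have the *least* possible hint dimension. The proof finds single flipped points and thresholds inside the class. These are the unavoidable patterns of Balogh and Bollobás [4]; a related use of homogeneous sequences appears in Guingona and Hill [12].

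**Theorem 3.1.** For every $d\ge1$ there is $\epsilon_d>0$ with the following property. If the invariant is coarse, $G$ has VC dimension $d$, and $\rho>d-\epsilon_d$, then $\Delta\ge2d$.

**Proof.** Order $S$. Following Anstee, Rónyai and Sali [3], call an increasing tuple $e=(e_1,\dots,e_r)$ *order shattered* if there are functions $g_{e,s}\in G$, for $s\in\{0,1\}^r$, such that $g_{e,s}(e_i)=s_i$ and the values of $g_{e,s}$ before $e_i$ depend only on $s_1,\dots,s_{i-1}$.

There are at least as many such tuples as there are patterns on $S$. To see this, split the patterns by their value at the first point $x$, and use induction. A tuple that works for either half works for the whole class. If it works for both halves, it also works with $x$ placed in front.

Take $q$ large enough for theorem 2.4 with $2^{3d2^d}$ colours, and take $\epsilon_d$ from theorem 2.3. Only $O(N^{d-1})$ tuples are shorter than $d$, and none is longer. So more than $N^{d-\epsilon_d}$ order shattered $d$-tuples have their entries in one fixed sequence of cells. They contain a product $A_1\times\dots\times A_d$ with $|A_i|=q$.

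Given 3-element sets $T_i\subset A_i$, let $e$ consist of their middle points. Colour $(T_1,\dots,T_d)$ by the values of all the $g_{e,s}$ at these $3d$ points. Theorem 2.4 gives sets $B_i$. From now on each $e_i$ ranges over the four inner points of $B_i$.

The function $g_{e,s}$ takes one value $\lambda_i(s)$ on the points of $B_i$ before $e_i$, and one value $\mu_i(s)$ on those after it. Neither value depends on $e$. Since $\lambda_i(s)$ depends only on $s_1,\dots,s_{i-1}$, we can choose $s$ one bit at a time so that $s_i\ne\lambda_i(s)$ for all $i$.

Write $B_i=\{x_0<\dots<x_5\}$, and let $e_i$ run through $x_1,x_2,x_3,x_4$.

- If $\mu_i(s)=\lambda_i(s)$, the hints $(x_1,x_2),(x_1,x_3)$ take the values $11,10,01,00$.
- If $\mu_i(s)\ne\lambda_i(s)$, the hints $(x_1,x_3),(x_2,x_4)$ take the values $00,10,11,01$.

These values depend on $e_i$ alone, so the $2d$ hints are shattered. □

## 2. Examples

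Doubling can fail once the exponent is a little smaller. Take a graph, and let $G$ consist of the indicator functions of its edges, its vertices and the empty set. By theorem 2.1, four shattered hints must form one tree on five vertices, or two trees on three vertices each.

In the first case every two of the five vertices must form an edge, since complementing that labelling gives weight 3. In the second case every vertex of one tree must likewise be adjacent to every vertex of the other. So $\Delta\le3$ unless the graph contains $K_5$ or $K_{3,3}$. Brown's construction [5] gives bipartite graphs on $n$ vertices with $\Omega(n^{5/3})$ edges and no $K_{3,3}$. Their disjoint union has $\rho\ge5/3$ and $\Delta\le3$.

For large $d$ the failure is much greater. We adapt the random simplicial complexes that Bukh and Goaoc [6] used to obtain fast growth together with a small value of the growth function.

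**Theorem 3.2.** Let $d\ge1$ and $0<\delta\le1$. There is a class of VC dimension $d$, with all weights at most $d$ and $\rho\ge d-\delta$, such that under every invariant

$$\Delta\le d+\min\{d,\ \log_2(9d/\delta)\}.$$

**Proof.** Put $\alpha=\delta/2^d$. On $N$ points, mark each nonempty set of size at most $d$ independently with probability $N^{-\alpha}$. A *face* is a set all of whose nonempty subsets are marked. A set of $u\le4d$ points is *crowded* if it contains more than $u/\alpha+2^d$ marked sets.

A given $d$-set $\sigma$ is a face with probability at least $N^{-\delta}$. Condition on this event. A crowded $u$-set must contain at least $\lfloor u/\alpha\rfloor+1$ marked sets that are not subsets of $\sigma$. The conditional probability that any set is crowded is therefore at most

$$\sum_{u=1}^{4d}O\big(N^{u-\alpha(\lfloor u/\alpha\rfloor+1)}\big)=o(1).$$

Summing over $\sigma$, we find an outcome with no crowded set and at least $(1-o(1))\binom Nd N^{-\delta}$ faces of size $d$.

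Take one such outcome for each large $N$, on disjoint blocks of points, and let $G$ consist of the indicator functions of all the faces. Its VC dimension is $d$, and $\rho\ge d-\delta$.

The patterns of $G$ on a set are the faces contained in that set. Any $u$ points of one block, with $1\le u\le4d$, contain at most $u/\alpha+2^d\le2u/\alpha$ nonempty faces. Hence

$$m(4d)\le1+8d/\alpha\le9d\,2^d/\delta .$$

Theorem 2.1 gives $\Delta\le2d$, and so $2^\Delta\le m(4d)$. □

# Chapter 4. Gaining a Hint

Throughout this chapter the invariant is coarse and $\rho>0$. Choose a root in each cell, and divide $G$ according to its values at the roots. One of these finitely many subclasses has exponent $\rho$. Since we seek lower bounds on $\Delta$, we may replace $G$ by that subclass.

Write $\hat x$ for the hint that joins $x$ to the root of its cell. Its value is now $g(x)$ plus a constant. A shattered set of points thus gives a shattered list of hints, and $\rho\le d\le\Delta$.

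Our plan is to start with many shattered lists, and repeatedly exchange $b$ hints of the form $\hat x$ for $b+1$ new hints. Each exchange must leave enough lists for the next.

## 1. Frames and Forks

A *frame* with parameters $(n,a,\delta)$ consists of:

- a list $\Phi$ of $n-a$ hints;
- a set $E\subset S^a$ with $|E|\gtrsim N^{a-\delta}$, in which the entries in any one position all come from one cell;
- for each $e\in E$, a set $W_e\subset G$ of $2^n$ functions that shatters $\Phi,\hat e_1,\dots,\hat e_a$.

If such a frame exists, then $n\le\Delta$.

We will assign to each $e$ a *reference function* $c_e$. Let $B(e)$ be the set of points of $S$ at which some member of $W_e$ differs from $c_e$. It contains every entry of $e$.

Fix $b\le a$, and write $e=(y,f)$, where $f$ consists of the last $b$ entries. A *fork* of shape $(A,A')$ is a triple $f,f',f''\in S^b$ such that:

- $f'$ differs from $f$ exactly at the positions in $A$;
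- $f''$ differs from $f$ exactly at the positions in $A'$;
- $A\cap A'$ is a single position $i$, and $f'_i\ne f''_i$.

So one position shows three different points, and every other position shows one or two.

The fork is *clean over* $y$ if $(y,f),(y,f'),(y,f'')$ all lie in $E$ and, whenever two of them differ at a position, the entry of each lies outside the set $B$ of the other. Let $W,W',W''$ be their sets of functions, and let $\hat y$ be the list $\hat y_1,\dots,\hat y_{a-b}$.

**Lemma 4.1.** Suppose a fork is clean over $y$.

1. If its three reference functions are equal, then $W\cup W'\cup W''$ shatters $\Phi$, $\hat y$ and $b+1$ further hints that depend only on the fork.
2. If two of $W,W',W''$ are constant at a point $x$, with opposite values, then their union shatters $\Phi$, $\hat y$, $\hat x$ and $b$ further hints that depend only on the corresponding two members of the fork.

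**Proof.** Consider all three tuples in case 1, and the two chosen tuples in case 2. At a position that shows one point $u$, keep the hint $\hat u$. At a position that shows two points $u,u'$, use the hint $(u,u')$.

Take a tuple whose entry at the latter position is $u$. By cleanness, its functions are constant at $u'$. On these functions the new hint equals $\hat u$ plus a constant, so the replacement preserves shattering.

In case 2, each of the two sets now shatters the same $n$ hints. The hint $\hat x$ separates the sets, and we are done.

In case 1, let $u,u',u''$ be the entries at position $i$, and use the two hints $(u,u')$ and $(u,u'')$. Let $z\in\{0,1\}^2$ be their value under the common reference function. Prescribe the values of all the other hints. The set $W$ meets this prescription with either value at $u$, while agreeing with the reference function at $u'$ and $u''$. It therefore supplies $z$ and $z\oplus11$. In the same way $W'$ supplies $z\oplus10$, and $W''$ supplies $z\oplus01$. □

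The positions that show two points gain nothing directly, but they are what makes forks plentiful. The set $E$ may be so sparse that no two of its members differ in just one position.

## 2. Finding a Fork

The next proof uses two familiar devices. One is the passage to a subset with nearly uniform fibres, as in Alon and others [2]. The other is the fixing of positions until the rest are well spread, as in Göös and others [10].

**Lemma 4.2.** Let $b\le a$ be odd and $0<\gamma\le1$. Suppose $|E|=\theta N^a$ with $\theta\gtrsim N^{-\gamma b/5}$, and $|B(e)|\lesssim N^{1-\gamma}$ for all $e\in E$. Then some fork is clean over $\gtrsim\theta^3N^{a-b}$ tuples $y$.

**Proof.** For each $y$, write $|\{f:(y,f)\in E\}|=\theta_yN^b$. Fix for now a $y$ with $\theta_y\ge\theta/2$, call this set $F$, and abbreviate $B(y,f)$ to $B(f)$.

*First we make the fibres uniform.* For a set $J$ of positions, the $J$-fibre of $f$ consists of the members of $F$ that agree with $f$ on $J$. Sort the members of $F$ by the sizes of their $2^b$ fibres, rounded down to powers of 2. There are at most $M=(1+b\log_2N)^{2^b}$ kinds. Keep the commonest kind, and let $D_J$ be its rounded sizes. It meets at most $|F|/D_J$ of the $J$-fibres.

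Put $K=2^{b+1}M$. Whenever fewer than $D_J/K$ members of a $J$-fibre remain, discard them. Each fibre is emptied at most once, so we discard at most $2^b|F|/K=|F|/(2M)$ tuples.

The remaining set $F'$ has at least $|F|/(2M)$ members, and each of its nonempty $J$-fibres has size between $D_J/K$ and $2D_J$. Since $|F'|\le2D_JN^{|J|}$ and $K=N^{o(1)}$,

$$\theta_yN^{b-|J|}\lesssim D_J\le N^{b-|J|}.\tag{1}$$

*Next we choose the shape.* Call $J$ *closed* if

$$D_{J\cup\{j\}}\le D_JN^{-1+0.9\gamma}\qquad\text{for all }j\notin J.$$

For each $J$, add violating positions one at a time until a closed set $J^*$ is reached. If $q$ positions are added, then (1) gives

$$N^{b-|J|-q}\ge D_{J^*}\gtrsim\theta_yN^{b-|J|-q+0.9\gamma q}.$$

Thus $0.9\gamma q\le\gamma b/5+o(1)$, and $q<b/4$ for large $N$.

Split the positions at random into two sets $P,P'$ of size $(b-1)/2$ and one position $i$. Given $P$, the position $i$ is uniform among $(b+1)/2$ choices. So $i\in P^*$ with probability less than $\frac12$, and the same holds for $P'$. Fix a split for which $i$ lies in neither $P^*$ nor $P'^*$. Let $A$ and $A'$ be the complements of these two closed sets. Then $A\cap A'=\{i\}$.

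*Now we count forks.* Choose $f$ uniformly from $F'$. Given $f$, choose $f'$ and $f''$ independently and uniformly from its $P^*$-fibre and its $P'^*$-fibre in $F'$.

Let $j\in A$. Given $f$ and $f''$, the entry $f'_j$ takes any one value with probability at most

$$2K\,D_{P^*\cup\{j\}}/D_{P^*}\lesssim N^{-1+0.9\gamma}.$$

Hence $f'_j\in B(f)\cup B(f'')$ with probability $\lesssim N^{-0.1\gamma}$. The pairs $(f,f')$ and $(f',f)$ have the same distribution, so the same bound holds for the event $f_j\in B(f')$. For $j\in A'$ we get these bounds with $f'$ and $f''$ exchanged.

With probability $1-o(1)$ none of these events occurs. The triple is then a fork of shape $(A,A')$, because each set $B$ contains the entries of its own tuple. It is also clean. For the pair $f',f''$, note here that $f''_j=f_j$ on $A\setminus\{i\}$ and $f'_j=f_j$ on $A'\setminus\{i\}$.

No triple has probability more than $K^2/(|F'|D_{P^*}D_{P'^*})$. By (1), the number of forks of this shape that are clean over $y$ is

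$$\gtrsim\theta_y^3\,N^{b+|A|+|A'|}.$$

*Finally we let $y$ vary.* The values $\theta_y\ge\theta/2$ sum to at least $\theta N^{a-b}/2$. By convexity their cubes sum to at least $\theta^3N^{a-b}/8$. There are at most $4^b$ shapes, and at most $N^{b+|A|+|A'|}$ forks of shape $(A,A')$. Averaging gives the fork we want. □

## 3. Classes of Bounded Weight

When the weights are bounded, the zero function can serve as the reference for every tuple.

**Theorem 4.3.** Suppose the invariant is coarse and $G$ has bounded weight.

1. If $\rho\ge1$, then $\Delta\ge\rho+\log_3\rho-3$.
2. If $G$ has VC dimension $d\ge1$ and $\rho\ge d-\delta$, where $0<\delta<1$, then
$$\Delta\ge d+\min\{d/2,\ \log_3(d/\delta)\}-4.$$

**Proof.** Suppose we have a frame $(n,a,\eta)$ and an odd $b$ with $5\eta\le b\le a$. Take $c_e=0$, so that $|B(e)|=O(1)$. Apply lemma 4.2 with $\gamma=1$, followed by case 1 of lemma 4.1. Add the $b+1$ new hints to $\Phi$. For each $y$ over which the fork is clean, keep $2^{n+1}$ functions that shatter the resulting list. This is a frame $(n+1,a-b,3\eta)$.

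By theorem 2.2 there is an integer $a$ such that $G$ shatters $\gtrsim N^\rho$ subsets of $S$ of size $a$. Necessarily $\rho\le a\le d$. Order each subset, and keep the commonest sequence of cells. This gives a frame $(a,a,\eta)$ with $\eta=a-\rho$.

At step $j=0,1,\dots$ use the least positive odd integer $b_j\ge5\cdot3^j\eta$. Then $b_j\le1+10\cdot3^j\eta$, so $t$ steps consume at most $t+5\cdot3^t\eta$ positions. We cannot complete $t=\Delta-a+1$ steps, and for this $t$ it follows that

$$a<t+5\cdot3^t\eta.\tag{2}$$

The right side is at most $5\cdot3^t(1+\eta)\le5\cdot3^{t+\eta}=15\cdot3^{\Delta-\rho}$. Since $a\ge\rho$, part 1 follows.

In part 2 we must have $a=d$ and $\eta\le\delta$. Then (2) gives $t>d/2$ or $3^t>d/(10\delta)$, and either implies the claim. □

## 4. General Classes

In general there is no common reference function. We will instead group the functions by their values on a sample of points. If the three tuples of a fork fall in one group, they can share a reference. If not, a sample point separates two of them, and that point supplies the extra hint. To keep the process going, we first make all three agree on a smaller sample.

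We choose the samples by the usual random argument for $\epsilon$-nets [13]. Order $S$ at random, and put $\Lambda=(2d+2)\ln(N+1)$. Two patterns that differ at more than $\Lambda N/t$ points agree on the first $t$ points with probability at most $e^{-\Lambda}$. There are at most $(N+1)^{2d}$ pairs of patterns and $N$ values of $t$. So there is an order for which this never happens, and we fix one.

Let $S_\gamma$ consist of the first $\lceil N^\gamma\rceil$ points. Then

$$\text{two members of $G$ that agree on $S_\gamma$ differ at $\lesssim N^{1-\gamma}$ points of $S$.}\tag{3}$$

A frame has *depth* $\gamma$ if, for each $e$, the members of $W_e$ agree with one another on $S_\gamma$.

**Lemma 4.4.** Suppose there is a frame $(n,a,\delta)$ of depth $\gamma\in(0,1]$. Let $b$ be odd, with

$$\max\{3,\ \Delta-n,\ 10\delta/\gamma\}\le b\le a .$$

Then there is a frame $(n+1,a-b,\gamma b)$ of depth $\gamma/20$.

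**Proof.** For each pattern of $G$ on $S_\gamma$, choose one function in $G$ with that pattern. Let $c_e$ be the chosen function that matches $W_e$. By (3), $|B(e)|\lesssim N^{1-\gamma}$.

Put $\gamma'=\gamma/20$ and fix $y$. Each set $W_{(y,f)}$ shatters the $n-b$ hints $\Phi,\hat y$, and has a single pattern on $S_{\gamma'}$. Suppose that these patterns, as $f$ varies, shatter a set $T$. Then $G$ shatters $\Phi$, $\hat y$ and the hints $\hat x$ for $x\in T$. Hence

$$|T|\le\Delta-(n-b)\le2b .$$

By theorem 2.2, the number of these patterns is $\lesssim N^{2b\gamma'}=N^{\gamma b/10}$. It matters that this exponent involves $b$ and not the much larger $d$.

For each $y$, keep only the tuples $(y,f)$ with the commonest pattern on $S_{\gamma'}$. The density of $E$ in $S^a$ is still $\gtrsim N^{-\delta-\gamma b/10}\ge N^{-\gamma b/5}$. By lemma 4.2, one fork is clean over $\gtrsim N^{a-b-3\gamma b/5}$ tuples $y$.

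Take such a $y$. If $W,W',W''$ have the same pattern on $S_\gamma$, their reference functions are equal, and case 1 of lemma 4.1 applies. Otherwise two of them take opposite constant values at some $x\in S_\gamma$, and case 2 applies. Either way we obtain $b+1$ new hints.

The fork is fixed, so there are at most $1+3|S_\gamma|\lesssim N^\gamma$ possible lists of new hints. The number of tuples $y$ that share the commonest list is

$$\gtrsim N^{a-b-3\gamma b/5-\gamma}\ge N^{a-b-\gamma b},$$

since $b\ge3$. Add this list to $\Phi$. For each of these $y$, keep $2^{n+1}$ functions from $W\cup W'\cup W''$ that shatter the enlarged $\Phi$ together with $\hat y$. They all agree on $S_{\gamma'}$. □

**Theorem 4.5.** If the invariant is coarse, and $G$ has finite VC dimension and $\rho\ge1$, then

$$\Delta\ge\rho+\tfrac18\log_2\rho-2 .$$

**Proof.** Put $k=\Delta-\rho\ge0$ and $\gamma=1/(k+2)$. We first build a frame of depth $\gamma$.

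Divide $G$ into groups according to the pattern on $S_\gamma$, and apply theorem 2.2 to the restriction of each group to $S$. For some integer $a\le\Delta$, there are $\gtrsim N^\rho$ pairs consisting of a group and an $a$-set that it shatters.

Fix an $a$-set. As in lemma 4.4, the patterns of the groups that shatter it have VC dimension at most $\Delta-a$. So it occurs in $\lesssim N^{\gamma(\Delta-a)}$ pairs, and the number of different $a$-sets is

$$\gtrsim N^{\rho-\gamma(\Delta-a)}\ge N^{a-k}.$$

Ordering these sets and keeping the commonest sequence of cells gives a frame $(a,a,k)$ of depth $\gamma$.

There are at most $N^a$ sets of size $a$, so we also have $a\ge\rho-\gamma(\Delta-a)$. Therefore

$$\Delta-a\le\frac{k}{1-\gamma}<k+1,\qquad\text{and so}\qquad a>\rho-1 .$$

Let $b_0$ be the least odd integer that is at least $10k(k+2)+3$. Then $b_0\le10(k+1)^2$. Put $b_j=201^jb_0$ and $\gamma_j=\gamma/20^j$, and apply lemma 4.4 with these values in turn.

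The lower bounds that the lemma requires of $b$ hold at the start. They continue to hold, because $\Delta-n$ decreases and $10\gamma_jb_j/\gamma_{j+1}=200b_j\le b_{j+1}$. So the process stops only when the positions run out.

It cannot complete $t=\Delta-a+1$ steps. Since $t<k+2$,

$$\rho-1<a<\sum_{j<t}b_j<\frac{201^{k+2}}{200}\,b_0\le2021(k+1)^2\,201^k .$$

For $k\ge0$ we have $(k+1)^2(201/256)^k<12$. Thus $\rho<2^{15}\cdot256^k$, and $k>\frac18\log_2\rho-2$. □

We can now answer the question of chapter 1.

**Corollary 4.6.** For $D\ge1$, let $\rho^*(D)$ be the supremum of the exponents of classes that have hint dimension at most $D$ under some coarse invariant. Then

$$D-\log_2D-6\ \le\ \rho^*(D)\ \le\ D-\tfrac18\log_2D+3 .$$

The same bounds hold if only the universal invariant is allowed.

**Proof.** These classes have finite VC dimension, since $m(n)\le2^sm_I(n)$. The upper bound is immediate if $\rho<\max\{1,D/2\}$, and otherwise follows from theorem 4.5.

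For the lower bound, put $d=D-\lceil\log_2(9D)\rceil$. If $d<1$, the bound is negative. Otherwise theorem 3.2 with $\delta=1$ gives $\Delta\le D$ and $\rho\ge d-1$. □

# Chapter 5. Conclusions

For an invariant with finitely many cells, Sauer's lemma overstates the exponent of the hint growth function by an amount at least of order $\log\Delta$, once $\Delta$ is large. There are classes for which it overstates it by no more. The constants do not depend on the number of cells.

The doubling in Fyfe's example is forced for every class of nearly maximal growth, but it is fragile. For classes of bounded weight, theorems 3.2 and 4.3 show how it disappears. With VC dimension $d$ and exponent at least $d-\delta$, where $0<\delta<1$, the least possible value of $\Delta-d$ is of order $\min\{d,\log(d/\delta)\}$, up to an additive constant.

## 1. Further Study

We have not found the coefficient of $\log_2D$ in corollary 4.6. Our bounds for it are $\frac18$ and $1$ in general, and $1/\log_23\approx0.63$ and $1$ for bounded weight. The factor 201 in theorem 4.5 was chosen for convenience and can be reduced, but a sharp answer seems to need a further idea.

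The number $\epsilon_d$ in theorem 3.1 comes from Ramsey's theorem and is very small. Theorem 3.2 shows that it must decay at least exponentially in $d$. We do not know whether exponential decay is enough for general classes.

# Bibliography

[1] Y. S. Abu-Mostafa, *Hints and the VC dimension*, Neural Computation **5** (1993).

[2] N. Alon, I. Newman, A. Shen, G. Tardos, and N. Vereshchagin, *Partitioning multi-dimensional sets in a small number of "uniform" parts*, European Journal of Combinatorics **28** (2007).

[3] R. P. Anstee, L. Rónyai, and A. Sali, *Shattering news*, Graphs and Combinatorics **18** (2002).

[4] J. Balogh and B. Bollobás, *Unavoidable traces of set systems*, Combinatorica **25** (2005).

[5] W. G. Brown, *On graphs that do not contain a Thomsen graph*, Canadian Mathematical Bulletin **9** (1966).

[6] B. Bukh and X. Goaoc, *Shatter functions with polynomial growth rates*, SIAM Journal on Discrete Mathematics **33** (2019).

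[7] Z. Dvir and S. Moran, *A Sauer–Shelah–Perles lemma for sumsets*, arXiv:1806.05737, 2018.

[8] P. Erdős, *On extremal problems of graphs and generalized graphs*, Israel Journal of Mathematics **2** (1964).

[9] W. J. A. Fyfe, *Invariance hints and the VC dimension*, Ph.D. thesis, California Institute of Technology, 1992.

[10] M. Göös, S. Lovett, R. Meka, T. Watson, and D. Zuckerman, *Rectangles are nonnegative juntas*, SIAM Journal on Computing **45** (2016).

[11] R. L. Graham, B. L. Rothschild, and J. H. Spencer, *Ramsey theory*, second ed., Wiley, 1990.

[12] V. Guingona and C. D. Hill, *On Vapnik–Chervonenkis density over indiscernible sequences*, Mathematical Logic Quarterly **60** (2014).

[13] D. Haussler and E. Welzl, *ε-nets and simplex range queries*, Discrete and Computational Geometry **2** (1987).

[14] M. Herbster, P. Rubenstein, and J. Townsend, *The VC-dimension of similarity hypothesis spaces*, arXiv:1502.07143, 2015.

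[15] A. Pajor, *Sous-espaces $\ell_1^n$ des espaces de Banach*, Hermann, Paris, 1985.

[16] N. Sauer, *On the density of families of sets*, Journal of Combinatorial Theory, Series A **13** (1972).
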